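# A SHORT CONVERGENCE PROOF FOR THE N-WEISZFELD ALGORITHM WITH A SUFFICIENT DECREASE TEST, AND A COUNTEREXAMPLE WITHOUT IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's N-Weiszfeld algorithm minimizes a sum of Euclidean norms by blending Weiszfeld and Newton steps. Its convergence theorem assumes full row rank, nonzero residual components at the iterates, and linear independence at one limit point. It asserts that every limit point is a solution. We show that the theorem is false as printed in Li's 1995 report, because the unit step is accepted on any decrease, however small. Under the same assumptions, we give a short proof of the assertion when the unit step must pass an Armijo test with any constant in $(0,\frac12]$. For the unmodified algorithm, the same proof gives a necessary and sufficient condition for the assertion to hold.

**Key Words.** location problem, sum of Euclidean norms, Weiszfeld method, global convergence, relative entropy

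**1. Sums of Euclidean Norms.** Fermat's problem and its multifacility extensions ask for points that minimize a weighted sum of distances. They are instances of

$$\min_{x\in\Re^n}\ \psi(x)=\sum_{i=1}^m\|A_i^Tx-b_i\|, \tag{1}$$

where $A_i\in\Re^{n\times l}$, $b_i\in\Re^l$, and the norm is Euclidean.

The classical method for a single facility is due to Weiszfeld [8]. Kuhn [4] analyzed its convergence, and Beck and Sabach [2] survey later work. For the general problem (1), Li [5] introduced the N-Weiszfeld algorithm, which passes from Weiszfeld steps to Newton steps as a measure of optimality decreases. The main result, [5, Theorem 4], states that every limit point solves (1) if the columns of $\{A_i: A_i^Tx^*=b_i\}$ are linearly independent at some limit point $x^*$. Our references are to the report [5]; we make no claim about the journal version [6].

The proof has two gaps, both in [5, Lemma 3]. First, convergence of the residuals is deduced from strict convexity of $\sum_i\|r_i\|$, although this function is linear on rays. Second, a decrease estimate derived for a fallback stepsize is also applied to accepted unit steps. The second gap cannot be closed: the printed statement is false.

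The purpose of this paper is to prove, by a short argument, as much of the statement as is true. Theorem 3 gives Li's conclusion, with no further assumption on the problem, once the acceptance test demands sufficient decrease. It also identifies exactly the runs of the original algorithm for which the conclusion holds.

We keep Li's plan of showing that an unsuccessful run ends in pure Weiszfeld steps. We also use two ideas that go back to [4, 8]: the quadratic upper bound, and the growth of a residual whose multiplier has norm greater than one. We do not need the null space formulation, the augmented Newton system, the optimality theorem, or the connectedness theorem for limit sets used in [5]. Convergence of the residual norms is needed only for Weiszfeld steps, where it follows from one relative entropy estimate. This device is familiar from entropy-like proximal methods [3], and Straszak and Vishnoi [7] use the same logarithmic potential for damped reweighted least squares.

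The algorithm is recalled in §2 and the convergence proof is given in §3. The counterexample, on which that proof does not depend, is in §4. We conclude in §5.

We write $A=[A_1,\dots,A_m]$, $b=[b_1;\dots;b_m]$ and $r=A^Tx-b$. The subscript $i$ denotes a block of length $l$. The subscript $j$ denotes a scalar component, lying in block $i(j)$. Throughout, $A$ has full row rank, so $\psi$ has bounded level sets and attains its minimum $\psi_{\min}$.

**2. The N-Weiszfeld Algorithm.** As in [5, Remark 2], we assume that no component of any $r^k=A^Tx^k-b$ is zero. Given a residual $r$ and a multiplier $\lambda$, define the vector $g$ and the block diagonal matrices $R$ and $H$ by

$$g_i=\frac{r_i}{\|r_i\|},\qquad R_i=\frac{I_l}{\|r_i\|},\qquad H_i=\frac{I_l-g_ig_i^T}{\|r_i\|}.$$

Optimality is measured by

$$\eta_0=\max_j\min\Big(\frac{|r_j|}{\|r\|_\infty},|g_j-\lambda_j|\Big),\qquad 
\eta_{cs}=\max_j\min\Big(\frac{\|r_{i(j)}\|}{\|r\|_\infty},|g_j-\lambda_j|\Big),$$

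$$\eta_{df}=\max_{\|\lambda_i\|>1}\|g_i-\lambda_i\|_\infty,\qquad \eta=\max(\eta_{cs},\eta_{df}),$$

where an empty maximum is zero. Fix $\rho_0\in(0,1)$. Put $\theta=1$ if $\eta_0<\rho_0\eta$, and $\theta=\eta/(1+\eta)$ otherwise. The weighting matrix in [5, (20)] can then be written

$$M=\theta R+(1-\theta)\Big(\operatorname{diag}\Big(\frac{|g_j-\lambda_j|}{|r_j|}\Big)+H\Big). \tag{2}$$

A superscript $k$ denotes evaluation at $(x^k,\lambda^k)$.

> Choose $x^0$ and $\sigma\in[0,\frac12]$, and set $\lambda^0=0$. For $k=0,1,\dots$:
>
> **Step 1.** Find the unique $d^k=A^Td_x^k$ for which $\lambda^{k+1}=g^k+M^kd^k$ satisfies $A\lambda^{k+1}=0$.
>
> **Step 2.** Put $\delta^k=(d^k)^TR^kd^k$ and $\alpha_*^k=-(g^k)^Td^k/\delta^k$.
>
> **Step 3.** Take $\alpha^k=1$ if $\psi(x^k+d_x^k)<\psi^k+\sigma (g^k)^Td^k$, and $\alpha^k=\alpha_*^k$ otherwise. Set $x^{k+1}=x^k+\alpha^kd_x^k$.

FIG. 1. *The N-Weiszfeld algorithm. The version in [5] is the case $\sigma=0$.*

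If $d^k=0$, then $Ag^k=0$ and $x^k$ is a solution. We therefore consider infinite runs with $d^k\ne0$.

We need two elementary facts. The first is weak duality. If $A\lambda=0$, then $\lambda^Tr$ has the same value for every residual $r$. Evaluating it at a solution gives

$$\lambda^Tr\le\psi_{\min}\max_i\|\lambda_i\|. \tag{3}$$

The second is the quadratic upper bound. Applying $\|u\|\le(\|u\|^2+\|r_i^k\|^2)/(2\|r_i^k\|)$ to $u=r_i^k+\alpha d_i^k$ and summing gives

$$\psi(x^k+\alpha d_x^k)\le\psi^k-\alpha\big(\alpha_*^k-\tfrac{\alpha}{2}\big)\delta^k. \tag{4}$$

Since $-(g^k)^Td^k=(d^k)^TM^kd^k\ge\theta^k\delta^k$, we have $\alpha_*^k\ge\theta^k$. Thus $\psi^k$ decreases to a limit $\psi^\infty$, which is the value of $\psi$ at every limit point. Using $\|r_i^k\|\le\psi^0$, we obtain

$$\psi^k-\psi(x^k+\alpha_*^kd_x^k)\ \ge\ \tfrac12(\alpha_*^k)^2\delta^k\ \ge\ \frac{(\theta^k\|d^k\|)^2}{2\psi^0}. \tag{5}$$

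By (4), the unit step is accepted whenever $\alpha_*^k>1$, so always $\alpha^k\le1$. If $\theta^k=1$, then $M^k=R^k$ and $\alpha^k=\alpha_*^k=1$; this is the Weiszfeld step.

**3. Global Convergence.** The analysis turns on the condition

$$\liminf_{k\to\infty}\ \theta^k\|d^k\|=0. \tag{6}$$

Two lemmas precede the theorem. The first reduces the question to Weiszfeld steps.

LEMMA 1. *If (6) holds and $\psi^\infty>\psi_{\min}$, then $\theta^k=1$ for all large $k$.*

*Proof.* The definition of $\eta_{df}$ gives

$$\|\lambda_i\|\le1+\sqrt l\,\eta,\qquad |g_j-\lambda_j|\le\max(2,\eta). \tag{7}$$

When $\eta\le2$, the definition of $\eta_{cs}$ then gives $|r_j|\,|g_j-\lambda_j|\le2\eta\|r\|_\infty\le2\eta\psi$ for every $j$. Since $\psi=g^Tr$, it follows from (3) that, for $k\ge1$ with $\eta^k\le2$,

$$(1-2ml\,\eta^k)\,\psi^k\le(\lambda^k)^Tr^k\le(1+\sqrt l\,\eta^k)\,\psi_{\min}.$$

As $\psi^\infty>\psi_{\min}$, there is $c>0$ with $\eta^k\ge c$ for all large $k$. Hence $\theta^k\ge c/(1+c)$, and (6) yields $\liminf\|d^k\|=0$.

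We claim that there is $\gamma>0$ such that, for large $k$, $\|d^k\|<\gamma$ implies $\theta^{k+1}=1$. Otherwise, along a subsequence, $d^k\to0$ and $\eta_0^{k+1}\ge\rho_0c$. Since $\psi^\infty>0$, we may pass to a further subsequence and fix $j$ so that $|r_j^{k+1}|$ and $|g_j^{k+1}-\lambda_j^{k+1}|$ stay away from zero. Then $|r_j^k|$ also stays away from zero, so $g_j^{k+1}-g_j^k\to0$. Moreover, row $j$ of $M^k$ is bounded, by (2), (7) and $1-\theta\le1/(1+\eta)$. Therefore $\lambda_j^{k+1}-g_j^k=(M^kd^k)_j\to0$, a contradiction.

Conversely, for large $k$, $\theta^k=1$ implies $\|d^k\|<\gamma$, by (5) and $\psi^k-\psi^{k+1}\to0$. Start from a large $k$ with $\|d^k\|<\gamma$ and apply the two implications alternately. ■

LEMMA 2. *Suppose that $\theta^k=1$ for all large $k$, and let $r^*$ be the residual at a limit point. Then $\lambda_i^k\to r_i^*/\|r_i^*\|$ whenever $r_i^*\ne0$.*

*Proof.* Write $w_i^k=\|r_i^k\|$ and $w_i^*=\|r_i^*\|$, and take $k$ large. By (5), $\sum_k\delta^k<\infty$ and $d^k\to0$. Since $\lambda^{k+1}=g^k+R^kd^k=R^kr^{k+1}$,

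$$t_i:=\|\lambda_i^{k+1}\|=\frac{w_i^{k+1}}{w_i^k},\qquad (\lambda^{k+1})^Tr^*=(\lambda^{k+1})^Tr^k=\psi^k-\delta^k. \tag{8}$$

The triangle and Cauchy–Schwarz inequalities give, respectively,

$$\sum_iw_i^k(t_i-1)^2\le\delta^k,\qquad \sum_iw_i^*(1-t_i)\le\psi^\infty-(\psi^k-\delta^k)\le\delta^k.$$

Consider the relative entropy

$$V^k=\sum_i\Big(w_i^k-w_i^*-w_i^*\log\frac{w_i^k}{w_i^*}\Big),$$

with the logarithmic term omitted if $w_i^*=0$. Each summand is nonnegative, and tends to zero exactly when $w_i^k\to w_i^*$. From $\psi^{k+1}\le\psi^k$ and $-\log t\le 1/t-1=(1-t)+(t-1)^2/t$,

$$V^{k+1}-V^k\le-\sum_iw_i^*\log t_i\le\Big(1+\max_i\frac{w_i^*}{w_i^{k+1}}\Big)\delta^k.$$

Choose $\gamma>0$ so that $V^k<\gamma$ forces $w_i^k\ge\frac23w_i^*$ for all $i$. For large $k$ it then also forces $w_i^{k+1}\ge\frac12w_i^*$. Hence

$$\min(V^{k+1},\gamma)\le\min(V^k,\gamma)+3\delta^k.$$

Since $\liminf V^k=0$ and $\sum\delta^k<\infty$, we get $V^k\to0$. Thus $t_i\to1$ whenever $w_i^*>0$, and by (8),

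$$\sum_{w_i^*>0}w_i^*\Big\|\lambda_i^{k+1}-\frac{r_i^*}{w_i^*}\Big\|^2=\sum_{w_i^*>0}w_i^*(t_i^2+1)-2(\psi^k-\delta^k)\to0.\qquad ■$$

THEOREM 3. *Let $A$ have full row rank, and let $\{x^k\}$ be generated by FIG. 1 with all residual components nonzero. Suppose that the columns of $\{A_i:r_i^*=0\}$ are linearly independent at some limit point $x^*$.*

(a) *For any $\sigma\in[0,\frac12]$, every limit point solves (1) if and only if (6) holds.*

(b) *If $\sigma\in(0,\frac12]$, then every limit point solves (1).*

*Proof.* (a) If $\psi^\infty=\psi_{\min}$, the left side of (5) tends to zero, and (6) follows.

Conversely, suppose that (6) holds but $\psi^\infty>\psi_{\min}$. By the two lemmas, $\lambda_i^k\to r_i^*/\|r_i^*\|$ when $r_i^*\ne0$. The remaining blocks also converge, by $A\lambda^k=0$ and linear independence. Call the limit $\lambda^*$. By (8), $\|\lambda_i^*\|$ is the limiting ratio of consecutive terms of the bounded positive sequence $\|r_i^k\|$, so $\|\lambda_i^*\|\le1$. Now (3) gives $\psi^\infty=(\lambda^*)^Tr^*\le\psi_{\min}$, a contradiction.

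(b) An accepted unit step lowers $\psi$ by at least $\sigma\theta^k\delta^k$. Together with (5), this shows that every step lowers $\psi$ by at least $\sigma(\theta^k\|d^k\|)^2/\psi^0$. Hence (6) holds. ■

*Remark.* For $\sigma=0$, condition (6) holds as soon as infinitely many steps lower $\psi$ by at least $\frac12\alpha_*^k|(g^k)^Td^k|$. This happens, for example, if the unit step is rejected infinitely often. The proof in [5] uses that estimate at every step.

**4. Failure of the Simple Decrease Test.** We now show that (6) can fail when $\sigma=0$. In our example, one group of variables cycles on a level set. An independent group makes a small gain at each iteration, so every unit step is accepted. We prescribe the iterates first and then construct the problem.

Fix a small $\theta>0$ and put $e=\theta/(1-\theta)$. An *orbit* is a sequence of real pairs $(s^k,\mu^k)$, with $s^k\ne0$, satisfying

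$$\mu^{k+1}=\operatorname{sgn}s^k+\big[\theta+(1-\theta)u^k\big]\frac{s^{k+1}-s^k}{|s^k|},\qquad u^k=|\operatorname{sgn}s^k-\mu^k|, \tag{9}$$

and such that $u^k\le e$ whenever $|\mu^k|>1$. Equation (9) is the multiplier update for a scalar residual.

Multiplying all $s^k$ by a positive factor gives another orbit. To *split* an orbit is to replace it by finitely many such multiples, with factors summing to one. In a family of orbits indexed by $i$, splitting preserves the sums $\sum_i|s_i^k|$ and $\sum_i\mu_i^hs_i^k$.

LEMMA 4. *For small $\theta$ there is a finite family of orbits, defined for $k\ge0$ and with $\mu_i^0=0$, such that:*

(a) *for each $h\ge1$, the sum $\sum_i\mu_i^hs_i^k$ is independent of $k\ge0$;*

(b) *$\sum_i|s_i^k|$ is nonincreasing in $k$;*

(c) *for $k\ge2$, the vectors $s^k$ satisfy $s^{k+4}=s^k\ne s^{k+1}$;*

(d) *for each $k\ge1$, $\max_i|s_i^k|=1$, and the maximum is attained at an $i$ with $u_i^k\ge\frac12$.*

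*Proof.* We build the cycle and then extend it backwards to $k=0$.

*Times $k\ge2$.* Write $\theta=21\varepsilon^3$. For $(p,q,c)$ near $(21/2,7,1)$, take the two sequences of period four

$$s_P=\frac4\theta\,(6,3,4,6),\qquad s_Q=\frac c\varepsilon\,(p\varepsilon^2,-1,-q\varepsilon,p\varepsilon^2).$$

The step from the fourth entry to the first is zero, and so resets $\mu$ to $1$. Three applications of (9) give the periodic multipliers

$$\mu_P=1+\frac\theta4(0,-2,2,3)+O(\theta^2),\qquad \mu_Q=1-\varepsilon(0,z_1,z_2,z_3)+O(\varepsilon^2),$$

where $z_1=21/p$, $z_2=z_1+2q$ and $z_3=z_2-2p/q$. For small $\varepsilon$ we have $|1-\mu_P|\le e$ and $0<\mu_Q\le1$, so these are orbits.

Take all four cyclic shifts of each. Then $\sum_i|s_i^k|$ is constant, and $\sum_i\mu_i^hs_i^k=C_{h-k}$ depends only on $h-k$ modulo $4$. Direct multiplication gives

$$(C_0-C_3,\ C_1-C_3,\ C_2-C_3)=-(2,16,13)+c(z_1,z_2,z_3)+O(\varepsilon). \tag{10}$$

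All signs in (9) are fixed for small $\varepsilon$, so (10) is a polynomial in $\varepsilon$ with coefficients smooth in $(p,q,c)$. It vanishes at $\varepsilon=0$, $(p,q,c)=(21/2,7,1)$. Its Jacobian in $(p,q,c)$ is nonsingular there: the quantities

$$cz_1=21c/p,\qquad c(z_2-z_1)=2cq,\qquad c(z_2-z_3)=2cp/q$$

have product $84c^3$, and so determine $c$, $p$ and $q$ smoothly. By the implicit function theorem, we can make (10) zero for every small $\varepsilon$. This gives (a) for $h,k\ge2$, and (c).

*Time $k=1$.* Let $0<|\nu|\le1$. By (9), a pair $(s,\mu)$ can be preceded by $(t,\nu)$, where

$$t=\operatorname{sgn}(\nu)\,\big(1-(1-\theta)|\nu|\big)\,\frac{s}{\mu-(1-\theta)\nu}, \tag{11}$$

provided the last fraction is positive. All pairs at time 1 will have this form.

For the four $Q$-orbits choose $\nu=-\operatorname{sgn}s$. The fraction is then positive, and $t=O(\varepsilon)$. Split each $P$-orbit into three, with $\nu=\frac12,-1,-\frac15$. As $\varepsilon\to0$, the three points $(\nu,t/s)$ tend to

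$$(\tfrac12,1),\qquad(-1,0),\qquad(-\tfrac15,-\tfrac23).$$

The origin is interior to this triangle, with weights proportional to $10,2,15$. For each of the four shifts, we may therefore choose the splitting factors to place the weighted mean of $(\nu,t/s)$ anywhere in a fixed neighborhood of the origin. We use these eight means to impose

$$\sum_i\mu_i^1s_i^k=0\quad(k\ge2),\qquad \sum_i(\mu_i^h-1)s_i^1=0\quad(h\ge2). \tag{12}$$

After the first is multiplied by $\theta/4$, these are two $4\times4$ linear systems, for the means of $\nu$ and of $t/s$ respectively. Their right sides come from the $Q$-orbits and are $O(\varepsilon^2)$. Up to permutations and fixed positive column scalings, their matrices tend to the circulants generated by $(6,3,4,6)$ and $(0,-2,2,3)$. These have eigenvalues $19,\,1,\,2\pm3\sqrt{-1}$ and $3,\,1,\,-2\pm5\sqrt{-1}$. The required means are thus $O(\varepsilon^2)$ and can be attained.

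Now (a) holds for $h\ge1$ and $k\ge2$. By (12), the remaining defects

$$D_h=\sum_i\mu_i^h(s_i^1-s_i^2)$$

are equal for all $h\ge2$. We cancel them with *resting orbits*. Such an orbit has $s^k=1$ for $k\ge2$, $\mu^2=\mu\in(0,1+e]$ and $\mu^k=1$ for $k\ge3$; its pair $(t,\nu)$ at time 1 is given by (11). Adding a positive multiple of it preserves (a) for $k\ge2$ and the equalities $D_3=D_4=\cdots$. It changes the vector $\big(D_1,D_2,D_3,\sum_i(|s_i^1|-|s_i^2|)\big)$ by that multiple of

$$\big((t-1)\nu,\ (t-1)\mu,\ t-1,\ |t|-1\big). \tag{13}$$

For use in (d), first add the resting orbit with $\nu=\frac14$ and $\mu=\frac12$. It has $t>1$ and $u^1=\frac34$.

Let $K$ be the convex cone generated by the vectors (13). For $\nu>0$ we have $t-1=(1-\mu)/(\mu-(1-\theta)\nu)$. Letting $\mu\to1$ from either side shows that $\pm(\nu,1,1,1)\in\overline K$ for all $\nu\in(0,1]$. Letting $\mu=2|\nu|\to0$, with either sign of $\nu$, shows that $(0,0,\pm1,1)\in\overline K$. Hence $\overline K$ contains every $v$ with $v_4\ge v_2+|v_3-v_2|$.

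A convex set in $\Re^4$ contains the interior of its closure. So $K$ contains $(-D_1,-D_2,-D_3,T)$ for all large $T$. Finitely many multiples of resting orbits therefore make all $D_h$ zero and ensure $\sum_i|s_i^1|\ge\sum_i|s_i^2|$.

*Time $k=0$.* Each orbit now starts at a pair $(t,\nu)$ with $t\nu>0$ and $|\nu|\le1$. By (9), this pair can be preceded by either of $(\pm t/|\nu|,0)$. Split the orbit between these two choices, with factors $(1\pm|\nu|)/2$. The weighted mean of $s^0$ is then $t$, and that of $|s^0|$ is at least $|t|$. This completes (a) and (b).

*Normalization.* For each $k\ge1$, some orbit has $|s^k|=\max_{h\ge1}|s^h|$ and $u^k\ge\frac12$. For $k=1$ take a piece of the first resting orbit; for $k\ge2$ take the $Q$-orbit that is at its second entry. Scale the whole family so that $\max_{h\ge1}|s^h|>1$ in every orbit. Then split each orbit into pieces whose maxima are at most $1$, with equality for at least one piece. This gives (d). ■

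THEOREM 5. *Let $l=2$, $\sigma=0$ and $0<\rho_0\le1/\sqrt2$, which includes the value $10^{-3}$ used in [5]. There are $A$, $b$ and $x^0$ for which the rank, nonzero residual and linear independence assumptions of Theorem 3 hold, but no limit point of $\{x^k\}$ solves (1).*

*Proof.* Take the family of Lemma 4, with $\theta\le1/10$, and append three orbits with $\mu^0=0$. The first has $s^k\equiv\sqrt2/e$, so that $u^k=0$ for $k\ge1$.

The other two have $s^k=2y^k$ and $s^k=1-y^k$. Denote their multipliers by $\mu'$ and $\mu''$, and their bracketed factors in (9) by $\kappa'$ and $\kappa''$. Define

$$y^0=\theta,\qquad y^{k+1}=y^k-\Big(\frac{2\kappa'}{y^k}+\frac{\kappa''}{1-y^k}\Big)^{-1}.$$

Suppose that $0<y^k\le\theta$, $\kappa'>\frac12$ and $\kappa''\le1$, as is true at $k=0$. Then $0<y^{k+1}<y^k$, and by (9) the new multipliers satisfy

$$\mu''=2\mu',\qquad 0<\mu''-1=\frac{\kappa''(y^k-y^{k+1})}{1-y^k}<e.$$

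The new factors satisfy $\kappa'=1-(1-\theta)\mu''/2>\frac12$ and $\kappa''<2\theta$. By induction, both sequences are orbits, and their sum $1+y^k$ strictly decreases.

Form a matrix $E$ as follows. Its first rows are a basis of the span of the vectors $s^k-s^0$ of Lemma 4, padded with three zeros. Its last row is $(0,\dots,0,2,-1)$. Then $E$ has full row rank. For the enlarged family, $s^k-s^0\in\operatorname{range}E^T$ for all $k$, and $E\mu^h=0$ for all $h\ge1$. With $v=[1;1]/\sqrt2$, put

$$A=E\otimes I_2,\qquad b=-s^0\otimes v,\qquad x^0=0.$$

We prove by induction that $r_i^k=s_i^kv$ and $\lambda_i^k=\mu_i^kv$. This holds for $k=0$. If it holds for some $k\ge1$, then $\|r^k\|_\infty=1/e$. Lemma 4(d) and the definition of an orbit give

$$\eta_{cs}^k=e,\qquad\eta_0^k=e/\sqrt2,\qquad\eta_{df}^k\le e/\sqrt2.$$

Hence $\theta^k=e/(1+e)=\theta$. Since $H_i^kv=0$, block $i$ of $M^k$ multiplies $v$ by $[\theta+(1-\theta)u_i^k]/|s_i^k|$. The same is true at $k=0$, whatever $\theta^0$ is, because $u_i^0=1$.

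The vector $d=(s^{k+1}-s^k)\otimes v$ lies in the range of $A^T$. By (9), $g^k+M^kd=\mu^{k+1}\otimes v$, which lies in the null space of $A$. So $d$ is the direction found in Step 1. The unit step is accepted, by Lemma 4(b) and $y^{k+1}<y^k$. This completes the induction.

All residual components are nonzero. Only the block $2y^kv$ can vanish at a limit point, and its matrix $A_i$ has two independent columns. Finally, $\theta^k\|d^k\|$ stays away from zero by Lemma 4(c). By Theorem 3(a), $\psi^\infty>\psi_{\min}$, so no limit point is a solution. ■

**5. Conclusion.** Under the rank, nonzero residual and linear independence assumptions of [5], the limit points of the N-Weiszfeld algorithm are solutions exactly when $\liminf\theta^k\|d^k\|=0$. The proof uses weak duality, the quadratic upper bound and one entropy estimate. The original acceptance test does not guarantee this condition. An Armijo test [1] does, and it needs no extra function evaluation or linear solve, since $(g^k)^Td^k$ is already computed for the fallback stepsize.

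**REFERENCES**

[1] L. ARMIJO, *Minimization of functions having Lipschitz continuous first partial derivatives*, Pacific Journal of Mathematics, 16 (1966), pp. 1–3.

[2] A. BECK AND S. SABACH, *Weiszfeld's method: old and new results*, Journal of Optimization Theory and Applications, 164 (2015), pp. 1–40.

[3] A. N. IUSEM, B. F. SVAITER, AND M. TEBOULLE, *Entropy-like proximal methods in convex programming*, Mathematics of Operations Research, 19 (1994), pp. 790–814.

[4] H. W. KUHN, *A note on Fermat's problem*, Mathematical Programming, 4 (1973), pp. 98–107.

[5] Y. LI, *A Newton acceleration of the Weiszfeld algorithm for minimizing the sum of Euclidean distances*, Technical Report 95-1552, Department of Computer Science, Cornell University, 1995.

[6] Y. LI, *A Newton acceleration of the Weiszfeld algorithm for minimizing the sum of Euclidean distances*, Computational Optimization and Applications, 10 (1998), pp. 219–242.

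[7] D. STRASZAK AND N. K. VISHNOI, *IRLS and slime mold: equivalence and convergence*, arXiv:1601.02712, 2016.

[8] E. WEISZFELD, *Sur le point pour lequel la somme des distances de n points donnés est minimum*, Tôhoku Mathematical Journal, 43 (1937), pp. 355–386.
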